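# Competitive Equilibrium with Spatially Flexible Loads: Exact Conditions Without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Qin characterize the generalized competitive equilibrium (GCE) of a DC electricity market with spatially flexible loads (FLs) by a convex program, assuming that the loads minimize a strictly convex potential. We replace this assumption by necessary and sufficient conditions on the aggregate price response, which need only be bounded, with nonempty convex values and a closed graph. A convex gap characterization with a grid-independent FL term exists exactly when the response obeys the law of demand. For a single-valued response and any network graph, we then find the exact condition under which every grid on a subdivision of that graph has at most one GCE with all generators marginal. The condition is a law of demand with one weight for each 2-edge-connected component. We apply it to heterogeneous drivers with equal charging needs on parallel routes, and to datacenters with linear queueing delays and site-specific tariffs. In each model, the dispatch is unique for all parameters if and only if every two FL buses are joined by only one path.

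## I. Introduction

Electric vehicles (EVs) and datacenters can choose where they draw power. Their choices respond to locational marginal prices (LMPs), which in turn depend on where the load settles. Gu and Qin [1] call a consistent outcome of this loop a GCE. Their main theorem identifies GCEs with the primal-dual solutions of a convex program, from which they derive conditions for existence and uniqueness.

That theorem requires the FL system to act as a single minimizer of a strictly convex function plus its electricity bill. Ordinary features violate this requirement: drivers value time differently, queueing delays are nonlinear, and utilities pass wholesale prices through at different rates. We therefore ask: *Which FL systems admit a convex characterization of the GCE? On a given network topology, which FL systems are guaranteed a unique GCE?*

### A. Contributions and Paper Organization

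Section II describes an FL system by its price response alone, and Section III states the general results. Sections IV and V treat EVs and datacenters, and Section VI gives a four-bus example. Proofs are in the appendices. The contributions are:

i) **A convex characterization without a potential** (Theorem 1). It holds exactly under the law of demand and contains [1, Thm. 1]. If every two FL buses are joined by more than one path, the law is necessary even for the set of GCEs to be convex on all grids.

ii) **The exact uniqueness condition for every topology** (Theorem 2), for single-valued responses and equilibria with all generators marginal. Slightly stronger conditions cover arbitrary generators. The main step is a construction showing that one violation of the condition can always be turned into two equilibria of a DC grid.

iii) **Exact topological criteria** for an EV model and a datacenter model, both of which can violate the law of demand (Theorems 3 and 4).

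Throughout, necessity refers to guarantees over all line parameters, stationary loads and generators, with extra buses allowed along the lines. A particular grid may have a unique GCE even when our conditions fail.

### B. Related Literature

Besides [1, Thm. 1], a convex program for affine travel costs is given by Mou and Qin [2]. Non-potential games are treated in [1, Thm. 3] by a min-sup problem, under a convexity hypothesis that implies the law of demand (Remark 1). Hou, Li and Pang [3] formulate vehicle-to-grid equilibrium as a variational inequality. Chen et al. [4] use monotonicity to prove uniqueness of aggregates in an affine datacenter market. For markets without spatial flexibility, Krebs, Schewe and Schmidt [5] prove uniqueness on trees and exhibit multiplicity on general DC networks.

Several ideas come from other fields. The equivalence of i) and ii) in Theorem 1 applies Fitzpatrick's representation of monotone operators [6], in the manner of self-dual variational principles [7]. Scarf observed that the weak axiom of revealed preference is necessary for uniqueness under all production technologies; see Kehoe [8]. Here the technology is restricted to single-bus generators and Kirchhoff's laws on a prescribed graph, and the answer depends on the graph. Our condition lies between monotonicity and the $P_0$ property [9].

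Topological uniqueness criteria are known for nonlinear circuits [10] and for the road network in routing games [11], [12]. Our EV proof starts from the parallel-route comparison argument of the literature represented by [11]. Monotonicity and uniqueness in atomic congestion games are studied in [13], [14].

## II. Unified Framework

### A. Models of the Network, Generators and Loads

Let $\Gamma$ be a connected loopless graph on a set $\mathcal N$ of $N$ buses. A *grid of topology $\Gamma$* is built by inserting finitely many extra buses, called *taps*, along the lines (possibly none) and assigning the following data:

- Each resulting segment $e$ has a reactance $\chi_e>0$ and a finite capacity $\bar f_e>0$.
- Each bus $i$ has a stationary load $\ell_i$ and a generator with continuous, strictly convex cost $c_i$ on a nonempty compact interval $\mathcal G_i$. The choice $\mathcal G_i=\{0\}$ is allowed.

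Write $\mathcal G=\prod_i\mathcal G_i$ and $C(g)=\sum_i c_i(g_i)$. A flow $f$ is *feasible* if there are angles $\theta$ such that
$$\chi_e f_e=\theta_i-\theta_j,\qquad |f_e|\le \bar f_e\qquad\text{for every segment } e=(i,j).$$
Its injection $p_i$ is the net outflow from bus $i$. Let $\mathcal P$ be the set of feasible injections. This is the DC model of [1].

### B. Model of Spatially Flexible Loads

Let $\mathcal T\subseteq\mathcal N$ be the nonempty set of *FL buses*.

**Assumption 1 (Price Response).** At each $\lambda\in\mathbb R^N$, the possible FL load vectors form a nonempty convex set $\sigma(\lambda)\subset\mathbb R^N$. The map $\sigma$ has a closed graph and bounded range. Loads vanish outside $\mathcal T$ and depend only on the prices in $\mathcal T$.

This assumption is in force throughout. It makes a single-valued response continuous. FL loads are zero at taps, and functions on $\mathbb R^N$ ignore tap coordinates. When two states are compared, $\Delta$ denotes unprimed minus primed, and $\delta:=\lambda-\lambda'$.

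**Definition 1 (Law of Demand).** The response obeys the *law of demand* if $\delta^\top\Delta s\le0$ whenever $s\in\sigma(\lambda)$ and $s'\in\sigma(\lambda')$.

**Remark 1 (The Models of [1]).** The potential model has $\sigma(\lambda)=\arg\min_s\{J(s)+\lambda^\top s\}$ for a strictly convex $J$. Adding two optimality inequalities gives the law of demand.

In [1, Thm. 3], the response solves a variational inequality with a continuous marginal cost map $m$, and $x\mapsto m(x)^\top(x-\tilde x)$ is assumed convex for every $\tilde x$. Comparing this function with its directional derivative at $\tilde x$ gives $(m(x)-m(\tilde x))^\top(x-\tilde x)\ge0$. Adding two variational inequalities then gives the law of demand again.

### C. Generalized Competitive Equilibrium

**Definition 2 (GCE).** A triple $(g,s,\lambda)$ is a GCE if

i) each $g_i$ minimizes $c_i(\tilde g_i)-\lambda_i\tilde g_i$ over $\mathcal G_i$;

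ii) $p=g-\ell-s$ minimizes $\lambda^\top\tilde p$ over $\mathcal P$;

iii) $s\in\sigma(\lambda)$.

It is *regular* if all generators are marginal, meaning that each $g_i$ is interior to $\mathcal G_i$ and $c_i$ is differentiable there.

Conditions i) and ii) are the saddle-point conditions of economic dispatch, so this agrees with [1, Def. 2].

## III. General Results

A *bridge* is a line whose removal disconnects $\Gamma$. Removing all bridges leaves the 2-edge-connected components, which we call *zones*. Keeping only the bridges leaves the *bridge forest*. Two buses are joined by exactly one path if and only if they lie in the same tree of this forest.

We call $\Gamma$ *meshed for $\mathcal T$* if every two distinct FL buses are joined by more than one path. We call it *radial for $\mathcal T$* if every two are joined by exactly one. A network that stays connected after any single line outage is meshed for every $\mathcal T$.

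### A. Grid Coupled with a Single FL System

For a given grid, define the convex function
$$\Pi(\lambda)=\max_{g\in\mathcal G}\{\lambda^\top g-C(g)\}-\min_{p\in\mathcal P}\lambda^\top p-\lambda^\top\ell .$$
For a convex $\mathcal J:\mathbb R^N\times\mathbb R^N\to\mathbb R\cup\{+\infty\}$, consider the convex program
$$\min_{g\in\mathcal G,\;s,\;\lambda}\ \mathcal J(s,\lambda)+C(g)+\Pi(\lambda)\qquad\text{s.t.}\quad g-\ell-s\in\mathcal P. \tag{P}$$

**Theorem 1 (Structural Characterization for GCE).** *Consider the following statements.*

i) *$\sigma$ obeys the law of demand.*

ii) *There is a convex $\mathcal J$, independent of the grid, such that on every grid of topology $\Gamma$ the objective of (P) is nonnegative at feasible points, and the GCEs are exactly the feasible points where it is zero.*

iii) *On every grid of topology $\Gamma$, the set of GCEs is convex.*

iv) *On every grid of topology $\Gamma$, all GCEs have the same dispatch $g$.*

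*For every $\Gamma$, statements i) and ii) are equivalent and imply iii) and iv). One may take*
$$\mathcal J(s,\lambda)=\sup_{\tilde\lambda,\ \tilde s\in\sigma(\tilde\lambda)}\{\tilde\lambda^\top\tilde s-\tilde\lambda^\top s-\lambda^\top\tilde s\}. \tag{1}$$
*If $\Gamma$ is meshed for $\mathcal T$, all four statements are equivalent.*

Under the law of demand, the GCEs are therefore the minimizers of (P) whenever a GCE exists. If the law fails on a meshed topology, there is a grid whose GCEs are not the solution set of any convex program.

The proof of ii) applies to any convex $\mathcal J$ satisfying
$$\mathcal J(s,\lambda)+\lambda^\top s\ge0,\quad\text{with equality if and only if } s\in\sigma(\lambda). \tag{2}$$
In the potential model, $\mathcal J(s,\lambda)=J(s)-\min_{\tilde s}\{J(\tilde s)+\lambda^\top\tilde s\}$ satisfies (2). The objective of (P) is then the duality gap of the program of Gu and Qin, which recovers [1, Thm. 1]. Section V-C shows that the extension is strict.

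**Corollary 1 (Existence of GCE).** *Let $\mathcal D=\mathcal G-\ell-\mathcal P$ be the set of additional loads that the grid can serve. A GCE exists in each of these cases:*

a) *$\sigma$ obeys the law of demand and its range meets the interior of $\mathcal D$;*

b) *the closure of the range of $\sigma$ lies in the interior of $\mathcal D$.*

Feasibility alone, as assumed in [1, Cor. 1], is not sufficient. Take one bus with $\mathcal G=[0,1]$, $\ell=1$ and $J(s)=-\sqrt s$ on $[0,1]$. Only $s=0$ can be served, but demand is positive at every price.

We next give the uniqueness condition for an arbitrary topology. For two price vectors, write
$$i\preceq j\quad\text{if}\quad \lambda_i\le\lambda_j\ \text{ and }\ \lambda'_i\ge\lambda'_j .$$
This relation is transitive and implies $\delta_i\le\delta_j$.

**Definition 3 (Network Law of Demand).** Give each zone $Z$ a weight $\kappa_Z\ge0$, and put $\psi_i=\kappa_Z\delta_i$ for $i\in Z$. The vector $\psi$ is *admissible* if $\psi_i\le\psi_j$ for every bridge $\{i,j\}$ with $i\preceq j$. A single-valued response obeys the *$\Gamma$-law* if, for all $\lambda\ne\lambda'$ in $\mathbb R^N$, some admissible $\psi\neq0$ satisfies
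$$\psi^\top\Delta s\le 0. \tag{3}$$

The weights may depend on the two price vectors. Since $\psi=\delta$ is always admissible, the law of demand implies the $\Gamma$-law. The two coincide when $\Gamma$ has no bridge.

**Theorem 2 (Exact Condition for Uniqueness).** *Let $\sigma$ be single-valued.*

i) *Every grid of topology $\Gamma$ has at most one regular GCE if and only if $\sigma$ obeys the $\Gamma$-law. If the law fails, a grid with quadratic costs and two taps per line has two regular GCEs with different dispatch.*

ii) *If (3) can always be met with positive weights, then on every grid of topology $\Gamma$ all GCEs, regular or not, have the same $g$.*

iii) *If (3) can be met strictly whenever $\Delta s\ne0$, then on every such grid all GCEs have the same $(g,s)$.*

The following test is convenient in applications.

**Lemma 1 (Admissibility on Radial Topologies).** *Let $Q$ be a tree of the bridge forest. Suppose that $\psi\in\mathbb R^Q$ has each $\psi_i$ a nonnegative multiple of $\delta_i$, and that $\psi_i\le\psi_j$ whenever $i\preceq j$. Then $\psi$ extends to an admissible vector. The weights can be taken positive if $\operatorname{sgn}\psi=\operatorname{sgn}\delta$ on $Q$.*

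The topological hypothesis in Theorem 1 is also exact.

**Corollary 2 (Where the Law of Demand Is Necessary).** *In Theorem 1, iv) implies i) for every response on $\mathcal T$ if and only if $\Gamma$ is meshed for $\mathcal T$.*

### B. Generalization to Multiple Independent FL Systems

Independent systems act on the grid through the sum of their responses. If a system must coexist with arbitrary others, the law of demand is necessary on every topology.

**Corollary 3 (Multiple FL Systems).** *If finitely many responses obey the law of demand, so does their sum. If a single-valued response violates the law, then for every $\Gamma$ there are a second FL system with a strictly convex quadratic potential and a grid of topology $\Gamma$ on which the two systems have two regular GCEs with different dispatch.*

## IV. Coupled Power and Transportation Networks

### A. Elements of the FL System

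Drivers share one origin and destination and choose among finitely many parallel routes. Route $r$ has a charger at bus $i(r)\in\mathcal T$. Its travel time $t_r(x_r)$ is continuous and strictly increasing in its flow $x_r$. Every driver charges $q>0$, so $s_i=q\sum_{r:i(r)=i}x_r$.

There are finitely many classes of fixed mass. Class $k$ ranks routes by a cost $U_k(t_r,\lambda_{i(r)})$, where $U_k$ is any continuous function that is strictly increasing in both arguments. At a user equilibrium, each class uses only its cheapest routes.

### B. Structural Results

**Theorem 3 (Heterogeneous Drivers).** *Every such system has a continuous single-valued response. Moreover:*

i) *If $\Gamma$ is radial for $\mathcal T$, then on every grid of topology $\Gamma$ all GCEs have the same route flows, loads and dispatch.*

ii) *Otherwise, some such system and grid have two regular GCEs with different dispatch.*

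iii) *If $\Gamma$ is meshed for some three buses of $\mathcal T$, then ii) occurs with two classes and $U_k(t,\lambda)=\alpha_kt+\lambda$, for any prescribed values of time $\alpha_1>\alpha_2>0$.*

### C. Illustrative Example

Take $q=1$, two classes of mass 2 with costs as in iii), and three routes at distinct buses. For $0<\varepsilon<1$, let
$$t_1=\varepsilon x_1,\qquad t_2=x_2,\qquad t_3=4+\varepsilon x_3 .$$
For $x$ near $(1,2,1)$ with total mass 4, we have $t_1<t_2<t_3$. Set
$$\lambda=\big(\alpha_1(t_2-t_1),\ 0,\ \alpha_2(t_2-t_3)\big).$$
Routes 1 and 2 are then cheapest for class 1, and routes 2 and 3 for class 2. Hence $x$ is a user equilibrium.

Compare two such flows with $\Delta x_1=h/\sqrt{\alpha_1}$ and $\Delta x_3=-h/\sqrt{\alpha_2}$, where $h>0$ is small. Since $\Delta x_2=-\Delta x_1-\Delta x_3$,
$$\delta^\top\Delta s=\Delta x_2(\alpha_1\Delta x_1+\alpha_2\Delta x_3)-2\varepsilon h^2
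=h^2\left[\frac{(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2}{\sqrt{\alpha_1\alpha_2}}-2\varepsilon\right]. \tag{4}$$
This is positive for small $\varepsilon$. Any difference in values of time can therefore break the law of demand.

## V. Coupled Power and Datacenter Networks

### A. Elements of the FL System

Each of finitely many companies splits a fixed workload among finitely many sites. Company $k$ places $x^k_j\ge0$ at site $j$, which is connected to bus $i(j)\in\mathcal T$. The site consumes $qX_j$, where $X_j=\sum_kx_j^k$ and $q>0$. Company $k$ minimizes
$$\sum_j\Big[b_{kj}(x_j^k)+\alpha_jx_j^kX_j+q\,\varphi_j(\lambda_{i(j)})\,x_j^k\Big].$$
Here $b_{kj}$ is convex and continuously differentiable, and $\alpha_j>0$ is a queueing coefficient. The tariff $\varphi_j$ is continuous and nondecreasing. The response is the load at a Nash equilibrium. The case study of [1] has this form with $\varphi_j(\lambda)=\lambda$.

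### B. Structural Results

**Theorem 4 (Site-Specific Tariffs).** *Every such system has a continuous single-valued response. If $\Gamma$ is radial for $\mathcal T$, then on every grid of topology $\Gamma$ all GCEs have the same dispatch, and at most one is regular.*

*Otherwise, for any positive $\beta\ne1$, there is a system with one company and two sites, with tariffs $\lambda$ and $\beta\lambda$, that has two regular GCEs with different dispatch on some such grid.*

### C. Illustrative Example

Nonlinear delays give systems covered by Theorem 1 but by neither characterization in [1]. Two companies pay LMPs and have unit workloads. Company $k$ puts $x_k\in[0,1]$ at a shared site at bus 0 and the rest at its own site at bus $k$. With $X=x_1+x_2$, its cost is
$$x_kX^2+\tfrac12x_k^2+\lambda_0x_k+\lambda_k(1-x_k).$$
The marginal cost excluding electricity is $m_k=X^2+2x_kX+x_k$, with Jacobian
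$$Dm=\begin{pmatrix}4X+2x_1+1&2X+2x_1\\2X+2x_2&4X+2x_2+1\end{pmatrix}.$$
The symmetric part has off-diagonal entry $3X$ and is positive definite (compare [13]). The response is therefore single-valued, continuous and obeys the law of demand.

At interior equilibria, $\partial(s_1,s_2)/\partial(\lambda_1,\lambda_2)=-(Dm)^{-1}$, which is asymmetric when $x_1\ne x_2$. A potential response is the gradient of $\lambda\mapsto\min_s\{J(s)+\lambda^\top s\}$, so no potential $J$ exists. The hypothesis of [1, Thm. 3] also fails. For $\tilde x=(1,1)$ and $x=(t,0)$, we get $m(x)^\top(x-\tilde x)=3t^3-3t^2-t$, which is not convex on $[0,1]$.

## VI. Case Study

Multiplicity already occurs on the ring $4\to3\to1\to2\to4$ with unit reactances and the following data:

- Lines $(1,2)$ and $(2,4)$ have capacity 5, and the other two have capacity 10.
- The stationary loads are $\ell=(7,0,1,0)$.
- Only buses 2 and 4 generate, on $[0,20]$, with $c_2(g)=2g^2+122g$ and $c_4(g)=2g^2$.
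- Route $r\in\{1,2,3\}$ charges at bus $r$, with $q=1$, $t_1=x_1$, $t_2=8x_2$ and $t_3=24+x_3$.
- Two classes of mass 3 have values of time 4 and 1.

| | First GCE | Second GCE |
|---|---|---|
| LMPs | $(190,130,119,48)$ | $(222,134,133,44)$ |
| $(g_2,g_4)$ | $(2,12)$ | $(3,11)$ |
| $(f_{43},f_{31},f_{12},f_{24})$ | $(7,3,-5,-5)$ | $(6,4,-5,-5)$ |
| Class 1 flows | $(1,2,0)$ | $(2,1,0)$ |
| Class 1 route costs | $(194,194,227)$ | $(230,230,233)$ |
| Class 2 flows | $(0,0,3)$ | $(0,2,1)$ |
| Class 2 route costs | $(191,146,146)$ | $(224,158,158)$ |

In each column, power balances at every bus, marginal costs equal prices, and drivers use cheapest routes. The line flows sum to zero around the ring. Lemma 2 below verifies network optimality, with constant circulations 71 and 89 respectively. If any one line is removed, Theorem 3 allows at most one equilibrium dispatch.

## VII. Conclusion

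The law of demand is the exact condition for the convex characterization (P). For single-valued responses, uniqueness of the regular GCE over all grids of a given topology is equivalent to a weighted law determined by the bridges. Both conditions involve only the aggregate price response. We have not addressed welfare losses or the cost of evaluating (1).

## Appendix A: Network Lemmas

In a grid, we count the taps on the lines of a zone as part of that zone. Each bridge becomes a path. Angles can be shifted on either side of any segment of such a path. The set of feasible flows is therefore a product, with one factor for each zone and one for each bridge segment.

A *circulation* is a flow with zero net outflow at every bus. Call $(f,\lambda)$ *certified* if $f$ is feasible and there is a circulation $w$ such that, on every segment $e=(i,j)$, the number $\mu_e=\lambda_j-\lambda_i-\chi_ew_e$ satisfies $\mu_ef_e=|\mu_e|\bar f_e$. Certificates on the separate factors combine into one for the grid. The next lemma is the standard optimality test.

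**Lemma 2 (Price Certificate).** *If $(f,\lambda)$ is certified, the injection of $f$ minimizes $\lambda^\top p$ over $\mathcal P$.*

*Proof.* For any feasible $\tilde f$, we have $\sum_ew_e\chi_e\tilde f_e=\sum_{e=(i,j)}w_e(\tilde\theta_i-\tilde\theta_j)=0$. Hence $\lambda^\top\tilde p=-\sum_e\mu_e\tilde f_e\ge-\sum_e|\mu_e|\bar f_e$, with equality at $f$. ∎

**Lemma 3 (Comparison of Two GCEs).** *For two GCEs of one grid and any admissible $\psi$, we have $\psi^\top\Delta s\ge0$. The inequality is strict if both GCEs are regular and $\psi\ne0$. It is also strict if all weights are positive and $\Delta g\neq0$.*

*Proof.* By strict convexity, $\delta_i\Delta g_i>0$ whenever $\Delta g_i\ne0$.

In each GCE, every factor of the flow is optimal on its own. For the injection $p^Z$ of the flow inside zone $Z$, adding the two optimality inequalities gives $\delta^\top\Delta p^Z\le0$. On a bridge segment $(a,b)$, the flow maximizes $f_{ab}(\lambda_b-\lambda_a)$ over $[-\bar f,\bar f]$. If $\Delta f_{ab}>0$, then $f_{ab}>-\bar f$ and $f'_{ab}<\bar f$, so $a\preceq b$.

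For a bridge $\{i,j\}$, let $z_{ij}$ and $z_{ji}$ be the changes in the power that its path delivers to $i$ and to $j$, respectively. Multiply the change in the balance equation at each bus $i$ of each zone $Z$ by $\kappa_Z\delta_i$, and sum:
$$\psi^\top\Delta s=\sum_Z\kappa_Z\Big(\sum_{i\in Z}\delta_i\Delta g_i-\delta^\top\Delta p^Z\Big)+\sum_{\text{bridges }\{i,j\}}(\psi_iz_{ij}+\psi_jz_{ji}).$$
Every term of the first sum is nonnegative.

On a bridge path, decompose $\Delta f$ into positive flows along subpaths that follow its direction, from buses of positive net outflow to buses of negative net outflow. Each subpath ascends in $\preceq$. A tap where one starts has $\Delta g>0$, hence $\delta>0$. A tap where one ends has $\delta<0$. So no subpath joins two taps. Up to exchanging $i$ and $j$, the contribution per unit of flow is one of the following:

- From $i$ to $j$, it is $\psi_j-\psi_i\ge0$, by admissibility.
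- From a tap to $j$, it is $\psi_j\ge0$, since $\delta_j>0$.
- From $i$ to a tap, it is $-\psi_i\ge0$, since $\delta_i<0$.

This proves the inequality. If both GCEs are regular and $\psi_i\ne0$, then $\delta_i\ne0$ forces $\Delta g_i\ne0$, which gives a positive term. If all weights are positive, a nonzero $\Delta g_i$ in a zone gives a positive term in the first sum, and one at a bridge tap gives a positive term in the second. ∎

The remaining lemmas build a grid with two equilibria.

**Lemma 4 (Signed Orientation).** *Label each vertex of a connected bridgeless graph positive or negative. There are an orientation and a circulation $w>0$ with the following property. Let $\Theta$ be the space of edge vectors $\tau$ that are constant on the edges leaving each positive vertex and constant on the edges entering each negative vertex. Then*
$$(L\tau)_v=\sum_{e\text{ enters }v}w_e\tau_e-\sum_{e\text{ leaves }v}w_e\tau_e$$
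*maps $\Theta$ onto the vertex vectors with zero sum.*

*Proof.* A connected bridgeless graph can be built from one vertex by adding *ears*: paths, possibly closed, whose ends are old vertices and whose $n\ge0$ interior vertices are new [15]. We use induction on the ears. The one-vertex case is trivial.

Orient the new ear from $a$ to $b$, naming its ends so that we do not have both $a$ positive and $b$ negative. The old graph is connected and carries a positive circulation, so it contains a directed path from $b$ to $a$. Add $\varepsilon>0$ to the circulation along this path and the ear.

The first edge of the ear is constrained in $\Theta$ only if $a$ is positive, and the last only if $b$ is negative. Interior vertices impose no constraint. Thus there is at most one new constraint, and it equates the value on one ear edge $e^*$ with an old coordinate. If there is none, choose any ear edge $e^*$ and set $\tau_{e^*}=0$. On the other $n$ ear edges, put $\tau_e=\xi_e/\varepsilon$ with $\xi_e$ free.

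As $\varepsilon\to0$, the new linear map of $(\tau_{\rm old},\xi)$ converges to
$$L_{\rm old}\tau_{\rm old}+(\text{net inflow of }\xi).$$
The $n$ free edges connect every new vertex to an old one, so $\xi$ can produce any values at the new vertices. The remainder is a zero-sum vector on the old vertices, which $L_{\rm old}$ produces. The limit map is therefore onto the zero-sum vectors. Surjectivity persists for small $\varepsilon>0$. ∎

**Lemma 5 (Construction in One Zone).** *On a connected bridgeless graph, let prices $\lambda,\lambda'$ have $\delta_v\ne0$ at every vertex, and let $u$ satisfy $\delta^\top u>0$. Insert two taps on each line, and set $u=0$ there. One can choose reactances, capacities, tap prices and flows so that $(f,\lambda)$ and $(f',\lambda')$ are certified and*
$$\operatorname{sgn}(u_i+\Delta p_i)=\operatorname{sgn}\delta_i\quad\text{at every bus.} \tag{5}$$

*Proof.* The one-vertex case is immediate. Otherwise, label each vertex $v$ by the sign of $\delta_v$ and apply Lemma 4. Put $\gamma=\delta^\top u/\|\delta\|^2>0$. The numbers $\delta_v(u_v-\gamma\delta_v)$ sum to zero, so some $\tau\in\Theta$ satisfies
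$$(L\tau)_v=\delta_v(u_v-\gamma\delta_v).$$
Let $\tau_v$ be the common value of $\tau$ on the edges leaving $v$ if $v$ is positive, and on those entering $v$ if $v$ is negative.

Replace each oriented line $e=(i,j)$ by the path $i,a_e,b_e,j$. Call $(i,a_e)$ *free* if $i$ is negative, and $(b_e,j)$ *free* if $j$ is positive. Call all other segments *saturated*. Let $E_v$ be the set of lines with a free segment at $v$. Since $w$ is a circulation,
$$(L\tau)_v=\operatorname{sgn}(\delta_v)\sum_{e\in E_v}w_e(\tau_e-\tau_v). \tag{6}$$

*Angles.* Let $\theta'$ equal 0 at positive vertices, 1 at each $a_e$, 2 at each $b_e$, and 3 at negative vertices. Obtain $\theta$ by adding $\tau_v$ at each vertex $v$, and $\tau_e$ at $a_e$ and $b_e$. These angles define the two flows. In both states, the angle rises by exactly 1 along every saturated segment.

*Free segments.* Fix a small $\varepsilon>0$. If a free segment of line $e$ joins $v$ to a tap $a$, set
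$$\delta_a=\varepsilon(\tau_e-\tau_v),\qquad \lambda'_a=\lambda'_v-(\delta_v-\delta_a),\qquad\lambda_a=\lambda_a'+\delta_a,\qquad \chi=\frac{|\delta_v-\delta_a|}{w_e}.$$
For small $\varepsilon$, the number $\delta_v-\delta_a$ has the sign of $\delta_v$. The price therefore rises along the segment by $\chi w_e$ in the primed state and by $2\chi w_e$ in the unprimed state. Use $w$ and $2w$ as the respective certifying circulations, so that $\mu=0$ here. Choose a capacity exceeding both absolute flows. Give every tap on no free segment the price 0 in both states.

*Saturated segments.* Choose $\chi$ so large that $\mu<0$ in both states, which is possible because $w_e>0$. Set the capacity to $1/\chi$. Both flows equal $-1/\chi$, so both states are certified.

*Signs.* Flows change only on free segments. At a tap on a free segment, $\Delta p_a=(\tau_e-\tau_v)/\chi$ has the sign of $\delta_a$. At other taps, $\Delta p$ and $\delta$ are both zero. At a vertex $v$, equation (6) gives, as $\varepsilon\to0$,
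$$u_v+\Delta p_v\longrightarrow u_v-\sum_{e\in E_v}\frac{w_e(\tau_e-\tau_v)}{|\delta_v|}=u_v-\frac{(L\tau)_v}{\delta_v}=\gamma\delta_v .$$
Thus (5) holds for small $\varepsilon$. ∎

**Lemma 6 (Realizing a Violation).** *Let $s\in\sigma(\lambda)$ and $s'\in\sigma(\lambda')$, with $\lambda\ne\lambda'$, satisfy $\psi^\top\Delta s>0$ for every admissible $\psi\ne0$. Suppose that $\delta$ has no zero entry or that $\sigma$ is single-valued. Then some grid of topology $\Gamma$, with quadratic costs and two taps per line, has two regular GCEs with different dispatch.*

*Proof.* Call a zone *active* if $\delta$ is not identically zero on it.

*Step 1: Transfers across bridges.* Let $B$ be the set of ordered bridges $(i,j)$ with $i\preceq j$ and $\delta_i\delta_j>0$. Any other ordered bridge with $i\preceq j$ has $\delta_i\le0\le\delta_j$, so its admissibility constraint is automatic. By hypothesis, no nonzero weight vector $\kappa\ge0$ on the active zones satisfies
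$$\psi^\top\Delta s\le0,\qquad \psi_i-\psi_j\le0\quad\text{for all }(i,j)\in B .$$

Ville's theorem of the alternative states that if $A\kappa\le0$ has no nonzero solution $\kappa\ge0$, then $A^\top y>0$ for some $y\ge0$. It gives multipliers $y_0\ge0$ and $y_{ij}\ge0$, which we extend by zero outside $B$. Summing the strict inequalities over the active zones yields
$$y_0\,\delta^\top\Delta s+\sum_{(i,j)\in B}y_{ij}(\delta_i-\delta_j)>0.$$
Since $\delta_i\le\delta_j$ on $B$, we have $y_0>0$, and we scale to $y_0=1$. The strict inequalities become
$$\sum_{i\in Z}\delta_iu_i>0\ \text{ for every active }Z,\qquad u_i:=\Delta s_i+\sum_j(y_{ij}-y_{ji}). \tag{7}$$
By cancellation, assume that at most one of $y_{ij}$ and $y_{ji}$ is positive.

*Step 2: Zero entries of $\delta$.* Skip this step if there are none. Otherwise $\sigma$ is a bounded continuous function. Let $I$ be the set of buses in inactive zones. For $\varepsilon>0$ and $\xi\in[-1,1]^I$, obtain $\lambda(\xi)$ from $\lambda$ by adding $\xi$ on $I$, and adding $\varepsilon$ at each bus of an active zone where $\delta_i=0$.

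For small $\varepsilon$, the map $\xi\mapsto\varepsilon\,(\sigma(\lambda(\xi))-s')_I$ sends the cube into itself. Brouwer's theorem gives a fixed point, of size $O(\varepsilon)$. Replace $\lambda$ by the corresponding $\lambda(\xi)$ and $s$ by its response. Keep $y$ and the labels of the zones, and update $\delta$ and $u$. For small $\varepsilon$:

- (7) persists, by continuity;
- $\delta$ has no zero entry in an active zone;
- $\delta_i=\varepsilon\Delta s_i$ on $I$;
- prices at the ends of bridges in $B$ are unchanged.

*Step 3: Lines.* Replace each line by a path $i,a,b,j$. Outside the active zones, use unit reactances and zero circulation.

On a line of an inactive zone, or a bridge with $y_{ij}=y_{ji}=0$, use unit capacities and the angles $1,0,0,1$ in both states. Give both taps one price, the same in both states, exceeding all prices at $i$ and $j$. The flows $1,0,-1$ are certified and do not change.

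On a bridge with $y_{ij}>0$, give both taps the two prices of $i$. For small $\eta>0$, let the flow changes on the three segments be
$$y_{ij}-2\eta\delta_i,\qquad y_{ij}-\eta\delta_i,\qquad y_{ij},$$
and take $f=-f'=\Delta f/2$. Give the last segment capacity $y_{ij}/2$, and give the others large capacities. Both states are certified because $i\preceq j$. Each tap has $\Delta p=\eta\delta_i$. To account for the changed export from $i$, subtract $2\eta\delta_i$ from $u_i$. Inequality (7) persists for small $\eta$.

Now apply Lemma 5 to each active zone with this $u$. On the whole grid, both states are certified, and $\Delta s_i+\Delta p_i$ has the sign of $\delta_i$ at every bus.

*Step 4: Generators.* Choose any $g'$, and put $\ell=g'-s'-p'$ and $g=g'+\Delta s+\Delta p$. Taking $g'$ large makes $g'$, $g$ and $\ell$ positive. Let $c_i$ be quadratic, with derivative $\lambda_i'$ at $g_i'$ and second derivative $\delta_i/\Delta g_i>0$, or 1 if $\delta_i=\Delta g_i=0$. Let $\mathcal G_i$ contain both outputs in its interior. By Lemma 2, both states are regular GCEs. Their dispatches differ because $\delta\ne0$. ∎

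## Appendix B: Proofs in Section III

*Proof of Theorem 1.*

**i) ⇒ ii).** Function (1) is a supremum of affine functions, and
$$\mathcal J(s,\lambda)+\lambda^\top s=\sup_{\tilde\lambda,\ \tilde s\in\sigma(\tilde\lambda)}(\lambda-\tilde\lambda)^\top(s-\tilde s).$$
The choice $\tilde\lambda=\lambda$ shows that this is nonnegative. The law of demand makes it zero when $s\in\sigma(\lambda)$.

Conversely, suppose that it is zero. For any vector $v$, take $\tilde\lambda=\lambda+tv$ and let $t\downarrow0$. Assumption 1 gives some $\tilde s\in\sigma(\lambda)$ with $v^\top\tilde s\le v^\top s$. No hyperplane therefore strictly separates $s$ from the compact convex set $\sigma(\lambda)$, so $s\in\sigma(\lambda)$. This proves (2).

With $p=g-\ell-s$, the objective of (P) equals
$$\big[\mathcal J(s,\lambda)+\lambda^\top s\big]+\Big[C(g)-\lambda^\top g-\min_{\tilde g\in\mathcal G}\{C(\tilde g)-\lambda^\top\tilde g\}\Big]+\Big[\lambda^\top p-\min_{\tilde p\in\mathcal P}\lambda^\top\tilde p\Big]. \tag{8}$$
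Each bracket is nonnegative and vanishes exactly when the corresponding condition of Definition 2 holds.

**ii) ⇒ i).** Fix any $(s,\lambda)$. On $\Gamma$ with arbitrary line data, choose $p\in\mathcal P$ minimizing $\lambda^\top p$. Choose any $g$, quadratic costs with marginal values $\lambda$ at $g$, and $\ell=g-s-p$. The last two brackets of (8) vanish, so ii) implies (2). Now let $(\bar s,\bar\lambda)$ be the midpoint of two points of the graph of $\sigma$. Convexity gives
$$0\le\mathcal J(\bar s,\bar\lambda)+\bar\lambda^\top\bar s\le-\tfrac12(\lambda^\top s+\lambda'^\top s')+\bar\lambda^\top\bar s=-\tfrac14\delta^\top\Delta s .$$

**ii) ⇒ iii) and iv).** The GCEs form a sublevel set of a convex program. If two had different $g$, strict convexity of $C$ would make the objective negative at their midpoint.

**iii) or iv) ⇒ i), for meshed $\Gamma$.** Suppose that $\delta^\top\Delta s>0$ for some pair. Take $\lambda''$ near $(\lambda+\lambda')/2$, differing from both vectors in every coordinate, and take $s''\in\sigma(\lambda'')$. Since $\sigma$ is bounded,
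$$(\lambda-\lambda'')^\top(s-s'')+(\lambda''-\lambda')^\top(s''-s')$$
is close to $\frac12\delta^\top\Delta s$, so one summand is positive. We may thus assume that $\delta$ has no zero entry.

Each tree of the bridge forest contains at most one FL bus. Give all its buses the two prices of that bus, or $(\lambda_i,\lambda_i')=(1,0)$ if it contains none. This changes neither the responses nor $\delta^\top\Delta s$. Every bridge now has $i\preceq j$, $j\preceq i$ and $\delta_i=\delta_j\ne0$. Admissibility therefore forces all weights to be equal.

Lemma 6 applies and gives two regular GCEs with $g_i\ne g_i'$ for some $i$, so iv) fails. Replace the marginal cost of generator $i$ by a continuous strictly increasing function with the same values at $g_i$ and $g'_i$ but a different value at their midpoint. Both GCEs remain, and their midpoint is not a GCE. So iii) fails too. ∎

*Proof of Corollary 1.* Let $Y(\lambda)\subseteq\mathcal D$ consist of the vectors $g-\ell-p$ with $g$ and $p$ optimal at $\lambda$ over $\mathcal G$ and $\mathcal P$, as in Definition 2. This map has nonempty convex values and a closed graph. With $M=\max_{\mathcal G}C-\min_{\mathcal G}C$,
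$$\lambda^\top y\ge\lambda^\top\tilde y-M\qquad\text{for all }y\in Y(\lambda),\ \tilde y\in\mathcal D. \tag{9}$$

Apply Kakutani's theorem on the product of the price ball of radius $R$, the closed convex hull of the range of $\sigma$, and $\mathcal D$. It gives $\lambda$, $s\in\sigma(\lambda)$ and $y\in Y(\lambda)$ such that $\lambda$ maximizes $\tilde\lambda^\top(s-y)$ over the ball. If $s=y$, we have a GCE. Otherwise $\|\lambda\|=R$ and $\lambda^\top s>\lambda^\top y$.

In case a), let $\mathcal D$ contain the ball of radius $\rho>0$ around some $s^0\in\sigma(\lambda^0)$. Then (9) and the law of demand give
$$\rho R-M<\lambda^\top(s-s^0)\le(\lambda^0)^\top(s-s^0).$$
In case b), $\mathcal D$ contains a ball of some fixed radius $\rho>0$ around every response, and (9) gives $\rho R<M$. Both conclusions are impossible for large $R$. ∎

*Proof of Theorem 2.* Lemma 3 with unit weights shows that two GCEs with the same $s$ have the same $g$.

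Assume the $\Gamma$-law and take two regular GCEs. If their prices differed on $\mathcal N$, then (3) would contradict Lemma 3. So they have the same $s$, hence the same $g$, and by regularity the same prices at all buses. The converse in i) is Lemma 6.

For ii) and iii), two GCEs that differ in $g$ or $s$ must differ in $s$, and hence in their prices on $\mathcal N$. In ii), if $\Delta g\ne0$, then (3) contradicts the last assertion of Lemma 3. In iii), the strict form of (3) contradicts its first assertion. ∎

*Proof of Lemma 1.* Removing the edges of $Q$ leaves components that each contain exactly one vertex $v$ of $Q$. Give every zone in that component the weight $\psi_v/\delta_v$, or 1 if $\delta_v=0$. The constraints on $Q$ hold by hypothesis. Every other bridge has equal weights at its ends, so its constraint follows from $\delta_i\le\delta_j$. ∎

*Proof of Corollary 2.* Theorem 1 gives one direction. If $\Gamma$ is not meshed for $\mathcal T$, it is radial for some two buses of $\mathcal T$. Place the two-site system of Appendix D at those buses. It violates the law of demand, and it satisfies iv) by the first part of Theorem 4. ∎

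*Proof of Corollary 3.* Assumption 1 and the law of demand are both preserved by finite sums.

Now let $\delta^\top\Delta s>0$. We may assume that $\delta=0$ outside $\mathcal T$. Choose $\varepsilon>0$ such that $v=\Delta s-\varepsilon\delta$ has $v^\top\delta>0$. Let the second system have decision $x\in[-R,R]$, load $vx$ and disutility $\frac12(v^\top\delta)x^2$. For large $R$, its decision is $x=-v^\top\tilde\lambda/(v^\top\delta)$ at both $\tilde\lambda=\lambda$ and $\tilde\lambda=\lambda'$, so its load changes by $-v$. The total load changes by $\varepsilon\delta$. Every admissible $\psi\ne0$ has $\psi^\top\delta>0$, so Lemma 6 applies. ∎

## Appendix C: Proofs in Section IV

*Proof of Theorem 3.* User equilibria exist by Kakutani's theorem. Let $x$ and $x'$ be equilibrium route flows at $\lambda$ and $\lambda'$. We claim that
$$x\ne x'\quad\Longrightarrow\quad \delta_{i(r)}\Delta x_r<0\ \text{ for some route } r. \tag{10}$$
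Suppose that no such route exists, and let $W=\{r:\Delta x_r>0\text{ or }\delta_{i(r)}>0\}$. For every class, routes in $W$ cost strictly more in the unprimed state, and other routes cost weakly less. If a class used $r\in W$ in the unprimed state and $\tilde r\notin W$ in the primed state, its costs would satisfy
$$U(r)>U'(r)\ge U'(\tilde r)\ge U(\tilde r),$$
contradicting optimality of $r$. Thus no class increases its mass on $W$. As $\Delta x\ge0$ on $W$, we get $\Delta x=0$ there. Elsewhere $\Delta x\le0$, and the total mass is fixed, so $x=x'$. This proves (10).

Taking $\delta=0$ shows that route flows are unique at given prices. Limits of user equilibria are user equilibria, so the response is continuous.

i) Suppose that two GCEs have $x\ne x'$. By (10), after exchanging the states if necessary, some route $r$ has $\Delta x_r>0$ and $\delta_j<0$, where $j=i(r)$.

Suppose that a route $\tilde r$ with $i(\tilde r)\preceq j$ had $\Delta x_{\tilde r}<0$. In the primed state it is used and its price is at least that of $r$, so $t'_{\tilde r}\le t'_r$. In the unprimed state $r$ is used and its price is at least that of $\tilde r$, so $t_r\le t_{\tilde r}$. Here primes denote travel times in the primed state. Since $t_r'<t_r$, we get $t'_{\tilde r}<t_{\tilde r}$, contradicting $\Delta x_{\tilde r}<0$.

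Hence $\sum_{i\preceq j}\Delta s_i>0$. On the tree of the bridge forest containing $\mathcal T$, put $\psi_i=-1$ if $i\preceq j$ and $\psi_i=0$ otherwise. Since $\preceq$ is transitive and $i\preceq j$ implies $\delta_i<0$, Lemma 1 extends $\psi$ to an admissible vector. It has $\psi^\top\Delta s<0$, contradicting Lemma 3. So $x=x'$, and $s$ and $g$ agree as well.

ii) Here $\Gamma$ is meshed for some two buses of $\mathcal T$. Put one route at each, with $t_r=x_r$ and $q=1$. Take one class of mass 4 with $U(t,\lambda)=t+e^\lambda$. The prices $(0,\ln3)$ give the flows $(3,1)$, and the prices $(\ln2,\ln5)$ give $(\frac72,\frac12)$. Then $\delta^\top\Delta s=\frac12\ln\frac65>0$. The last part of the proof of Theorem 1 supplies the grid.

iii) The same argument applies to the violation (4). ∎

## Appendix D: Proofs in Section V

*Proof of Theorem 4.* At fixed prices, the Nash conditions are the optimality conditions for minimizing the strictly convex function
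$$\sum_{k,j}b_{kj}(x_j^k)+\sum_j\Big[\frac{\alpha_j}2\Big(X_j^2+\sum_k(x_j^k)^2\Big)+q\varphi_j(\lambda_{i(j)})X_j\Big]$$
over a compact convex set. The response is therefore single-valued and continuous.

Compare two price vectors. The marginal cost of company $k$ at site $j$ is the sum of a strictly increasing function of $x_j^k$ and the common term $\alpha_jX_j+q\varphi_j$. Let $\pi_j=\alpha_j\Delta X_j+q\Delta\varphi_j$ be the change in the common term. Let $\nu_k$ be the change in the company's smallest marginal cost. Used sites attain the smallest marginal cost, so
$$\Delta x_j^k>0\ \Rightarrow\ \pi_j<\nu_k,\qquad \Delta x_j^k<0\ \Rightarrow\ \pi_j>\nu_k .$$

Put $B=\{j:\pi_j>0\}$. If $\nu_k\le0$, company $k$ increases its workload at no site of $B$. If $\nu_k>0$, it decreases its workload at no site outside $B$. Its total is fixed, so in both cases $\sum_{j\in B}\Delta x_j^k\le0$.

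Put $A=\{j:\delta_{i(j)}>0\}$. By the definition of $\pi_j$, we have $\Delta X_j\le0$ on $A\setminus B$ and $\Delta X_j>0$ on $B\setminus A$. Hence
$$\sum_{j\in A}\Delta X_j\le\sum_{j\in B}\Delta X_j\le0 .$$
Exchanging the states gives the reverse inequality for the sites with $\delta_{i(j)}<0$. Thus $\sum_i\operatorname{sgn}(\delta_i)\Delta s_i\le0$.

If $\Gamma$ is radial for $\mathcal T$, apply Lemma 1 to $\psi=\operatorname{sgn}\delta$ on the tree of the bridge forest containing $\mathcal T$. This gives (3) with positive weights, and parts i) and ii) of Theorem 2 apply.

Otherwise $\Gamma$ is meshed for some two buses of $\mathcal T$. Place one site at each, with tariffs $\lambda$ and $\beta\lambda$. Take one company with workload 2, and let $q=1$, $b_{kj}=0$ and $\alpha_j=\frac14$. Near $\lambda=0$,
$$s_1=1+\beta\lambda_2-\lambda_1,\qquad s_2=2-s_1 .$$
For $\lambda'=0$ and $\lambda=h\,(\frac{1+\beta}2,1)$ with small $h>0$, we get $\delta^\top\Delta s=h^2(\beta-1)^2/4>0$. The last part of the proof of Theorem 1 supplies a grid with two regular GCEs and different dispatch. ∎
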